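# THE PRICE OF ADAPTATION IN EFFICIENT ESTIMATION OF MONOTONE BOUNDARIES

Claude

*Autonomous unpublished manuscript*

Let $G$ be a monotone subset of $[0,1]^m$, $m\ge2$, containing a fixed margin along the upper faces of the cube, and let $n$ points be drawn uniformly from $G$. Korostelev, Simar and Tsybakov found the exact asymptotic minimax constant for estimating $G$ in the Hausdorff metric. We prove that no estimator attaining this constant can beat the worst-case rate on all linear boundaries. The largest efficiency compatible with doing so is exactly $\frac12\{(m-1)(1+4/\pi)\}^{1/m}$. We also find the smallest asymptotic error of an efficient estimator at each smooth boundary that has nonzero slopes and does not touch the margin. If the error is measured only away from the lower faces, the conflict between efficiency and adaptation persists for $m\le4$ and disappears for $m\ge5$.

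*Key words and phrases.* Monotone boundary, free disposal hull, Hausdorff distance, exact constant, adaptation, superefficiency.

## 1. Introduction

Let $s\ge1$, $m=s+1$ and $K=[0,1]^m$. Vectors are compared coordinatewise, and $\mathbf 1=(1,\dots,1)$. Call a nonempty closed set $G\subseteq K$ *monotone* if $x\in G$ and $x\le y\in K$ imply $y\in G$. For $0<\Delta<1$, let $\mathscr G(\Delta)$ be the class of monotone sets containing the margin $\{x\in K:\max_i x_i\ge1-\Delta\}$.

We fix $\Delta$, write $\mathscr G=\mathscr G(\Delta)$, and observe independent points $X_1,\dots,X_n$, uniform in an unknown $G\in\mathscr G$. An estimator is a sequence of nonempty closed sets $\hat G_n\subseteq K$ depending measurably on the sample. Up to the reflection $x_m\mapsto1-x_m$, this is the model of Korostelev, Simar and Tsybakov (1995), cited below as KST.

The basic estimator is the free disposal hull of Deprins, Simar and Tulkens (1984),
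$$F_n=\bigcup_{i=1}^n\{x\in K:x\ge X_i\}.$$
Let $\kappa$ be the volume of the unit ball in $\mathbb R^m$, and put
$$\psi_n=\Big(\frac{\log n}{n}\Big)^{1/m},\qquad \gamma_0=\Big(\frac{s}{m\kappa}\Big)^{1/m}.$$
KST proved that the minimax Hausdorff error is asymptotically $\gamma_0\psi_n$. Their efficient estimator is the $\gamma_0\psi_n$-neighbourhood of $F_n$.

The least favourable sets in that result are staircases whose steps shrink with $n$, but the estimator is inflated by the same amount whatever the true set is. One would like to keep the constant $\gamma_0$ and do much better on regular boundaries. In $L_2$ estimation over ellipsoids the analogous improvement costs nothing [Efroimovich and Pinsker (1984)].

Here we determine how far the estimator of KST can be improved in this way. Consider estimators whose worst-case constant is at most $\gamma$, where $\gamma\ge\gamma_0$. At any $G\in\mathscr G(\Delta')$ with $\Delta'>\Delta$, such an estimator can gain at most $(\gamma+o_P(1))\psi_n$ over $F_n$, and this bound is sharp. We deduce the exact price of an error $o_P(\psi_n)$ on all linear boundaries. In the plane the worst-case constant must rise from $1/\sqrt{2\pi}\approx0.399$ to $\sqrt{2/(\pi+4)}\approx0.529$. As $m\to\infty$, the best efficiency of such an estimator tends to $1/2$, which $F_n$ already guarantees.

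Section 2 states the main results. Section 3 proves the lower bound, and Section 4 constructs estimators that attain it. Section 5 computes the constants for smooth boundaries. Section 6 treats the error away from the lower faces of the cube, where the answer depends on the dimension.

Work on monotone boundaries since KST includes pointwise limit laws [Park, Simar and Weiner (2000); Daouia, Florens and Simar (2010)], interpolation of $F_n$ [Jeong and Simar (2006)] and efficient estimation of integrals [Reiß and Selk (2017)]. Jirak, Meister and Reiß (2014) obtained rate-adaptive estimators of smooth boundary curves under pointwise and $L_q$ losses. These papers do not impose the exact Hausdorff constant, and we know of no earlier result on whether it is compatible with adaptation.

The closest analogue is the loss of efficiency found by Lepski (1992) for sup-norm adaptation between Hölder classes in Gaussian white noise. Bounds on the risk at one point under a constraint elsewhere were developed by Brown and Low (1996); see also Brown, Low and Zhao (1997) and Cai, Low and Zhao (2007). Lemma 2 below is a bound of this type. It combines the conditioning identity of KST with the second-moment method for one hidden perturbation, familiar from testing [Ingster (1993); Lepski and Tsybakov (2000)].

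## 2. Definitions and the main results

Write $\rho(x,A)$ for the Euclidean distance from $x$ to $A$, and $\operatorname{mes}$ for Lebesgue measure. For $0\le\delta<1-\Delta$, put $K_\delta=[\delta,1]^m$ and
$$d_\delta(A,G)=\max\Big\{\sup_{x\in G\cap K_\delta}\rho(x,A),\ \sup_{x\in A\cap K_\delta}\rho(x,G)\Big\},$$
where $\sup\emptyset=0$. Then $d=d_0$ is the Hausdorff distance. Positive values of $\delta$ are included for use in Section 6. We abbreviate $D_\delta=d_\delta(F_n,G)$.

A *loss function* is a continuous nondecreasing function $w$ on $[0,\infty)$ with $w(0)=0$ and at most polynomial growth. An estimator has *level* $\gamma$ if, for every loss function,
$$\limsup_{n\to\infty}\ \sup_{G\in\mathscr G}E_G\,w\big(\psi_n^{-1}d(\hat G_n,G)\big)\le w(\gamma).\tag{1}$$
By Theorems 1 and 3 of KST, the smallest possible level is $\gamma_0$. Estimators of level $\gamma_0$ are called *efficient*. An estimator whose smallest level is $\gamma$ has *efficiency* $\gamma_0/\gamma$.

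For $\beta>1$ and $L>1/(1-\Delta)$, let $\Sigma(\beta,L)$ consist of the sets in $\mathscr G(\Delta+1/L)$ of the form
$$G=\{x\in K:\varphi(x)\ge0\},\qquad \varphi(x)=x_m-g(x_1,\dots,x_s),$$
where $g:[0,1]^s\to\mathbb R$ satisfies the following conditions.

- Its derivatives up to order $k=\lceil\beta\rceil-1$ are bounded by $L$, and those of order $k$ are $(\beta-k)$-Hölder with constant $L$.
- $g(0)\ge1/L$, and $\partial_i g\le-1/L$ for all $i$.

A set is *smooth* if it belongs to some $\Sigma(\beta,L)$. The *linear* sets
$$\Big\{x\in K:\sum_i x_i/l_i\ge1\Big\},\qquad 0<l_i<1-\Delta,\tag{2}$$
form an $m$-parameter family of smooth sets. Define
$$\gamma_1=2\{m\kappa(1+4/\pi)\}^{-1/m}.$$

**THEOREM 1.** (i) *Suppose that $\psi_n^{-1}d(\hat G_n,G)\to0$ in $P_G$-probability for every linear $G$. Then, for every loss function,*
$$\liminf_{n\to\infty}\ \sup_{G\in\mathscr G}E_G\,w\big(\psi_n^{-1}d(\hat G_n,G)\big)\ge w(\gamma_1).$$

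(ii) *There is an estimator of level $\gamma_1$ such that $\psi_n^{-1}d(\hat G_n,G)\to0$ in $P_G$-probability for every smooth $G$.*

The best efficiency of an estimator as in (i) is therefore
$$\gamma_0/\gamma_1=\tfrac12\{s(1+4/\pi)\}^{1/(s+1)}.$$
This is less than 1 for every $s$, since $s(1+4/\pi)<4s\le2^{s+1}$. It is about $0.754$, $0.828$ and $0.808$ for $s=1,2,3$, and it tends to $1/2$.

The mechanism behind Theorem 1 does not depend on smoothness.

**THEOREM 2.** *Let $\gamma\ge\gamma_0$, $\Delta<\Delta'<1$ and $0\le\delta\le1-\Delta'$.*

(i) *For every estimator of level $\gamma$ and every $\varepsilon>0$,*
$$\sup_{G\in\mathscr G(\Delta')}P_G\big\{d_\delta(\hat G_n,G)<d_\delta(F_n,G)-(\gamma+\varepsilon)\psi_n\big\}\to0.$$

(ii) *For each $G\in\mathscr G$ there is an estimator of level $\gamma$ such that, $P_G$-almost surely,*
$$d_\delta(\hat G_n,G)\le\big(d_\delta(F_n,G)-\gamma\psi_n\big)_+.$$

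**REMARK 1.** Unlike the classical bounds on superefficiency, part (i) has no exceptional parameter values within $\mathscr G(\Delta')$. It applies even to an estimator designed for one particular $G$. The estimator in (ii) is of that kind. Theorem 3 gives a single estimator that attains the bound asymptotically at all smooth sets.

In the proofs, $n$ is sufficiently large, and $c,C$ are positive constants independent of $n$.

## 3. The lower bound

Let $z_+$ be the coordinatewise positive part of $z$. If $A$ is monotone and $y\in A$, then the coordinatewise maximum of $x\in K$ and $y$ is also in $A$. Hence
$$\rho(x,A)=\min_{y\in A}|(y-x)_+|.$$
In particular, $\rho(\cdot,A)$ is nonincreasing, and $x$ has a nearest point $y\in A$ with $y\ge x$.

For $x\in G$, define the *hole* of depth $r$ at $x$ by
$$H(x,r)=\{y\in G:|(y-x)_+|<r\}.$$
We have $\rho(x,F_n)\ge r$ exactly when this hole contains no observation. The probability of that event is
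$$\omega(x,r)=\big(1-\operatorname{mes}H(x,r)/\operatorname{mes}G\big)^n.$$
If $G\in\mathscr G(\Delta')$ and $\delta\le1-\Delta'$, then truncating the coordinates at $1-\Delta'$ maps $G\cap K_\delta$ into itself. Consequently
$$D_\delta=\max\{\rho(x,F_n):x\in G\cap[\delta,1-\Delta']^m\}.\tag{3}$$

The first lemma is the covering argument of KST, included for completeness.

**LEMMA 1.** *If $t>2\gamma_0$, then $\sup_{G\in\mathscr G}P_G\{D_0>t\psi_n\}\to0$. Every moment of $D_0/\psi_n$ is bounded uniformly in $G\in\mathscr G$ and $n\ge2$.*

PROOF. The maximum defining $D_0$ is attained at a minimal point of $G$, and such points lie in $[0,1-\Delta]^m$. In a grid of half-open cubes, each chain of cubes in direction $\mathbf 1$ has at most one cube containing minimal points. The set of minimal points therefore has an $\varepsilon\psi_n$-net of size at most $C\psi_n^{-s}$.

A hole of small depth $r$ at a net point contains an orthant of a ball, of volume $2^{-m}\kappa r^m$. Thus, for fixed $t>\varepsilon>0$,
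$$P_G\{D_0>t\psi_n\}\le Cn^{s/m-2^{-m}\kappa(t-\varepsilon)^m}.$$
This proves the first assertion. For the second, take $t$ large and use $D_0\le\sqrt m$. □

Call points $x^1,\dots,x^M\in G\cap[\delta,1-\Delta-r]^m$ an *$r$-family* if their holes $H(x^l,r)$ are pairwise disjoint. The *weight* of the family is $\lambda=\sum_l\omega(x^l,r)$. For a given estimator, put
$$\alpha_n(u)=\inf_{G'\in\mathscr G}P_{G'}\{d(\hat G_n,G')\le u\psi_n\}.$$
If the estimator has level $\gamma$, then (1) with $w(t)=(t-\gamma)_+$ shows that $\alpha_n(u)\to1$ for all $u>\gamma$.

**LEMMA 2.** *Suppose that $G\in\mathscr G$ has an $r$-family of weight $\lambda$. Then, for every estimator and every $u>0$,*
$$P_G\{d_\delta(\hat G_n,G)\ge r-u\psi_n\}\ge\alpha_n(u)^2\frac{\lambda}{1+\lambda}.$$
*Also, $P_G\{D_\delta\ge r\}\ge\lambda/(1+\lambda)$.*

PROOF. The set
$$G_l=G\setminus H(x^l,r)=\{y\in G:|(y-x^l)_+|\ge r\}$$
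is closed, monotone and contains the margin, so $G_l\in\mathscr G$. Moreover, $\rho(x^l,G_l)\ge r$. Hence $d(\hat G_n,G_l)\le u\psi_n$ implies $\rho(x^l,\hat G_n)\ge r-u\psi_n$. The event $A=\{d_\delta(\hat G_n,G)\ge r-u\psi_n\}$ thus has $P_{G_l}(A)\ge\alpha_n(u)$.

Let $Z$ count the holes of the family that contain no observation. Conditioning $P_G$ on the $l$th hole being empty gives $P_{G_l}$, so
$$E_G(ZI_A)=\sum_l\omega(x^l,r)P_{G_l}(A)\ge\alpha_n(u)\lambda.$$
Disjointness and the inequality $1-a-b\le(1-a)(1-b)$ give $E_GZ^2\le\lambda+\lambda^2$. The first claim follows from the Cauchy–Schwarz inequality. The second follows from $P_G\{Z>0\}\ge\lambda^2/E_GZ^2$. □

For a general monotone set, holes can be long and can overlap heavily. The next lemma shows that one disjoint family nevertheless controls the tail of $D_\delta$.

**LEMMA 3.** *Fix $t,\varepsilon>0$, and let $\Delta',\delta$ be as in Theorem 2. There is a sequence $\theta_n\to0$ such that every $G\in\mathscr G(\Delta')$ has a $t\psi_n$-family whose weight satisfies*
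$$P_G\{D_\delta>(t+2\varepsilon)\psi_n\}\le\theta_n\lambda.$$

PROOF. Put $r=t\psi_n$, $h=\varepsilon\psi_n/\sqrt m$ and
$$S=G\cap h\mathbb Z^m\cap[\delta,1-\Delta'+h]^m.$$
Rounding a maximizer in (3) upward to the grid gives
$$P_G\{D_\delta>(t+2\varepsilon)\psi_n\}\le\sum_{x\in S}\omega(x,r+\varepsilon\psi_n).\tag{4}$$

For $x\in S$, let $k=k(x)$ be the largest integer such that $x_i-y_i\ge(k-1)h$ for some $y\in H(x,r)$ and some $i$. Since $x\in H(x,r)$, we have $k\ge1$. By maximality,
$$H(x,r)\subseteq\prod_j(x_j-kh,\ x_j+r).\tag{5}$$

Take such $y$ and $i$, and increase a coordinate of $y$ other than the $i$th until $|(y-x)_+|=r$. The box
$$\{z:\ y_i<z_i<x_i+h,\quad y_j<z_j<y_j+h\ \text{ for }j\ne i\}$$
lies in $G$ and has volume at least $kh^m$. For $z$ in this box, the coordinates of $(z-x)_+-(y-x)_+$ belong to $[0,h)$. The box is therefore contained in $H(x,r+\varepsilon\psi_n)\setminus H(x,r)$. With $\zeta=(\varepsilon/\sqrt m)^m$, it follows that
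$$\omega(x,r+\varepsilon\psi_n)\le\omega(x,r)\,n^{-\zeta k(x)}.\tag{6}$$

The integer $N=\lceil r/h\rceil$ does not depend on $n$. Split the points with $k(x)=k$ into residue classes modulo $(k+N)h\mathbb Z^m$. There are $(k+N)^m$ classes, and by (5) each is an $r$-family. Let $\lambda$ be the largest weight of a class, over all $k$. By (6), the sum in (4) is at most $\theta_n\lambda$, where
$$\theta_n=\sum_{k\ge1}(k+N)^mn^{-\zeta k}\to0.\qquad\square$$

PROOF OF THEOREM 2(i). Fix $t>0$, and write $P=P_G\{D_\delta>(t+2\varepsilon)\psi_n\}$ and $\alpha_n=\alpha_n(\gamma+\varepsilon)$. By Lemmas 2 and 3, the event
$$\{D_\delta>(t+2\varepsilon)\psi_n,\quad d_\delta(\hat G_n,G)<(t-\gamma-\varepsilon)\psi_n\}\tag{7}$$
has probability at most
$$\min\Big\{P,\ 1-\alpha_n^2\frac{P}{P+\theta_n}\Big\}\le1-\alpha_n^2+\sqrt{\theta_n}.$$
To see the last inequality, consider $P\le\sqrt{\theta_n}$ and $P>\sqrt{\theta_n}$ separately. The bound tends to zero uniformly in $G$.

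Exclude the events (7) for $t=j\varepsilon$, $1\le j\le3\gamma_0/\varepsilon$. By Lemma 1 we may also exclude $\{D_\delta>3\gamma_0\psi_n\}$. On the remaining event,
$$d_\delta(\hat G_n,G)\ge D_\delta-(\gamma+4\varepsilon)\psi_n.$$
Indeed, this is trivial if $D_\delta\le3\varepsilon\psi_n$, and otherwise we use the $j$ with $(j+2)\varepsilon<D_\delta/\psi_n\le(j+3)\varepsilon$. Since $\varepsilon$ is arbitrary, the claim follows. □

## 4. Estimators attaining the bound

We turn an arbitrary monotone pilot estimator into one of level $\gamma\ge\gamma_0$. The construction is a preliminary-test estimator in the manner of Hodges. Put
$$\varepsilon_n=(\log n)^{-1/(2m+2)},\qquad n'=n-\lceil n\varepsilon_n\rceil.$$
Let the pilot $T_n$ be a monotone set computed from $X_1,\dots,X_{n'}$. We *accept* it if $\rho(X_i,T_n)\le\varepsilon_n\psi_n$ for all $i>n'$. With $B_n=\{x\in K:\rho(x,F_n)\le\gamma\psi_n\}$, define
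$$\hat G_n=\begin{cases}F_n\cup(T_n\cap B_n),&\text{if }T_n\text{ is accepted},\\ B_n,&\text{otherwise}.\end{cases}\tag{8}$$
Both $B_n$ and $\hat G_n$ are monotone. Write $a_n=\max_{x\in G}\rho(x,T_n)$.

**LEMMA 4.** *For every pilot, the estimator (8) has level $\gamma$, and all moments of $d(\hat G_n,G)/\psi_n$ are bounded uniformly over $\mathscr G$. For all $G\in\mathscr G$ and all $\delta$, almost surely,*
$$d_\delta(\hat G_n,G)\le(D_\delta-\gamma\psi_n)_++d_\delta(T_n,G)+\gamma\psi_nI\{a_n>\varepsilon_n\psi_n\}.\tag{9}$$

PROOF. We have $F_n\subseteq G$ and $F_n\subseteq\hat G_n\subseteq B_n$. Hence every point of $\hat G_n$ is within $\gamma\psi_n$ of $G$, and
$$d_\delta(\hat G_n,G)\le\max(\gamma\psi_n,D_\delta).$$
By Lemma 1 this gives the moment bound. It also gives (9) when $a_n>\varepsilon_n\psi_n$.

Let $x\in G\cap K_\delta$. Moving upward toward a nearest point of $F_n$, we reach a point $x'\in B_n\cap G\cap K_\delta$ with $|x'-x|\le(D_\delta-\gamma\psi_n)_+$. There is a nearest point of $T_n$ to $x'$ that lies above $x'$, and this point is still in $B_n$. Therefore
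$$\begin{aligned}\rho(x,B_n)&\le(D_\delta-\gamma\psi_n)_+,\\ \rho(x,T_n\cap B_n)&\le(D_\delta-\gamma\psi_n)_++\max_{y\in G\cap K_\delta}\rho(y,T_n).\end{aligned}\tag{10}$$
If $a_n\le\varepsilon_n\psi_n$, the pilot is accepted and $\hat G_n\subseteq G\cup T_n$. Then (9) follows from (10).

Suppose that $a_n>2\varepsilon_n\psi_n$. As in (3), the maximum defining $a_n$ is attained at some $x\in G\cap[0,1-\Delta]^m$. The set $\{y\ge x:|y-x|\le\varepsilon_n\psi_n\}$ lies in $G$, and its points are farther than $\varepsilon_n\psi_n$ from $T_n$. Conditionally on the first $n'$ observations, acceptance thus has probability at most
$$\exp(-2^{-m}\kappa\,n\varepsilon_n^{m+1}\psi_n^m)=\exp\big(-2^{-m}\kappa\sqrt{\log n}\big).$$
By (10), with probability tending to one uniformly in $G$,
$$d(\hat G_n,G)\le\max(\gamma\psi_n,\ D_0-\gamma\psi_n)+2\varepsilon_n\psi_n.$$
Lemma 1 and $2\gamma_0-\gamma\le\gamma$ now give $\alpha_n(u)\to1$ for all $u>\gamma$. Together with the moment bound, this proves (1). □

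PROOF OF THEOREM 2(ii). Apply Lemma 4 with the constant pilot $T_n=G$. □

We next give one pilot that works for all smooth sets. It is a simple form of the local convex hull [see Aaron and Bodart (2016)]. Put $h=\psi_n\log n$. Let $T_n$ be the smallest monotone set containing all segments $[X_i,X_j]$ of length at most $h$, where $i,j\le n'$ and $i=j$ is allowed.

For $G\in\Sigma(\beta,L)$, write $\partial G=\{x\in K:\varphi(x)=0\}$. The first partial derivatives of $\varphi$ lie in $[1/L,L]$, and $\partial G\subseteq[0,1-\Delta-1/L]^m$.

**LEMMA 5.** *For every smooth $G$, this pilot satisfies $P_G\{d(T_n,G)>\varepsilon_n\psi_n\}\to0$.*

PROOF. Put $\eta=\psi_n(\log n)^{-1/(2m)}$ and $b=\min(\beta,2)$. Then $h^b=o(\eta)$ and $\eta=o(\varepsilon_n\psi_n)$. On each of the segments, $\varphi\ge-Ch^b$. Hence all of $T_n$ lies within $Ch^b$ of $G$.

Every point of $G$ lies above a point of $\partial G$. It therefore suffices to show that, with probability tending to one, $\rho(x,T_n)\le C\eta$ for all $x$ in a maximal $\eta$-separated subset of $\partial G$. This subset has at most $n$ points.

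The points with at most one coordinate exceeding $h$ lie within $Ch$ of the $m$ intersections of $\partial G$ with the axes. Their number is $O((h/\eta)^m)$, a power of $\log n$. Each has an observation within distance $\eta$, except with probability at most $\exp(-cn\eta^m)=\exp(-c\sqrt{\log n})$. A union bound handles these points.

Any other point $x$ has two coordinates $x_i,x_j>h$. Choose a unit vector $e$ in the $(i,j)$ coordinate plane that is orthogonal to $\nabla\varphi(x)$. Since $h^b=o(\eta)$, the two sets
$$U_\pm=\{x\pm te+z:\ 0\le t\le h/3,\ z\in[\eta,2\eta]^m\}$$
lie in $G$. Each has volume at least $ch\eta^s\ge c(\log n)^{3/2}/n$. With probability tending to one, all these sets contain one of the first $n'$ observations. A segment joining $U_-$ to $U_+$ has length at most $h$ and meets $x+[\eta,2\eta]^m$. Thus $\rho(x,T_n)\le2\sqrt m\,\eta$. □

## 5. Relative efficiency of adaptive estimators

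For a vector $\nu$ with positive coordinates and $I\subsetneq\{1,\dots,m\}$, let
$$V(\nu,I)=\operatorname{mes}\{z\in\mathbb R^m:\ |z_+|<1,\ \nu\cdot z\ge0,\ z_i\ge0\text{ for }i\in I\}.$$
Let $G$ be smooth, and assume that $\delta\mathbf 1\notin G$, which is automatic for $\delta=0$. For $x\in\partial G$, put
$$I(x)=\{i:x_i=0\},\qquad\sigma(x)=s-|I(x)|,\qquad v(x)=\frac{V(\nabla\varphi(x),I(x))}{\operatorname{mes}G}.$$
Thus $\sigma(x)$ is the dimension of the part of $\partial G$ in the face through $x$, and $v(x)$ is the normalized volume of a hole at $x$. Define
$$c_\delta(G)=\sup_{x\in\partial G\cap K_\delta}\Big(\frac{\sigma(x)}{m\,v(x)}\Big)^{1/m},\qquad J_\delta(t)=\inf_{x\in\partial G\cap K_\delta}\Big\{t^mv(x)-\frac{\sigma(x)}m\Big\}.$$
Since $v\ge2^{-m}\kappa$, the function $J_\delta(t)$ is negative for $t<c_\delta(G)$ and positive for $t>c_\delta(G)$.

**THEOREM 3.** *Let $G$ be smooth, $\delta\mathbf 1\notin G$ and $\gamma\ge\gamma_0$. For every estimator of level $\gamma$ and every loss function,*
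$$\liminf_{n\to\infty}E_G\,w\big(\psi_n^{-1}d_\delta(\hat G_n,G)\big)\ge w\big((c_\delta(G)-\gamma)_+\big).$$
*For the estimator (8) with the pilot of Lemma 5, the limit exists and equality holds for all such $G$, $\delta$ and $w$.*

In the plane, direct integration gives
$$c_0(G)=\sup_{u:\,g(u)>0}\Big(\frac{\operatorname{mes}G}{\pi/2+|g'(u)|+|g'(u)|^{-1}}\Big)^{1/2}.$$

**LEMMA 6.** *Fix $t,\varepsilon>0$ and $\delta$, and let $G\in\Sigma(\beta,L)$ satisfy $\delta\mathbf 1\notin G$. For large $n$:*

(i) *$P_G\{D_\delta>t\psi_n\}\le n^{-J_\delta(t)+\varepsilon}$, uniformly over these $G$;*

(ii) *$G$ has a $t\psi_n$-family of weight at least $n^{-J_\delta(t)-\varepsilon}$.*

PROOF. There is $C_0$ such that $|z|\le C_0$ whenever $|z_+|<1$ and $\nu\cdot z\ge0$ for some $\nu\in[1/L,L]^m$. By the mean value theorem, $H(x,r)$ lies within $C_0r$ of $x$ for $x\in\partial G$. Linearizing $\varphi$ at $x$ gives, as $r\to0$ and uniformly in $x$ and $G$,
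$$r^{-m}\operatorname{mes}H(x,r)=\operatorname{mes}\{z:|z_+|<1,\ \nabla\varphi(x)\cdot z\ge0,\ z\ge-x/r\}+o(1).\tag{11}$$

(i) Every point of $G\cap K_\delta$ lies above a point of $\partial G\cap K_\delta$, found on the segment joining it to $\delta\mathbf 1$. Fix a small $\xi>0$, put $r=(t-\xi)\psi_n$, and let $S$ be a maximal $\xi\psi_n$-separated subset of $\partial G\cap K_\delta$. The probability in (i) is at most $\sum_{x\in S}\omega(x,r)$.

Give $x\in S$ the type $I=\{i:x_i\le C_0r\}$. Because $\varphi(0)\le-1/L$, some index $j$ is outside $I$. On $\partial G$, the coordinate $x_j$ is a Lipschitz function of the others. Hence at most $C\psi_n^{-(s-|I|)}$ points have type $I$.

Set the coordinates of $x$ in $I$ to zero, and increase $x_j$ to return to $\partial G$. This gives $\bar x\in\partial G\cap K_\delta$ with $I(\bar x)=I$ and $|\bar x-x|\le Cr$. (If $\delta>0$, then $I=\emptyset$ and $\bar x=x$.) The set in (11) contains the set defining $V(\nabla\varphi(x),I)$, and $V(\cdot,I)$ is uniformly continuous on $[1/L,L]^m$. Therefore
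$$\omega(x,r)\le n^{-(t-\xi)^mv(\bar x)+o(1)}\le n^{-J_\delta(t-\xi)-(s-|I|)/m+o(1)}.$$
The sum over $S$ is thus at most $n^{-J_\delta(t-\xi)+o(1)}$. Since $v$ is uniformly bounded, a small enough $\xi$ gives (i).

(ii) Choose $x$ attaining the infimum in $J_\delta(t)$ to within $\varepsilon/3$. Every neighbourhood of $x$ contains a $\sigma(x)$-dimensional $C^1$ piece of
$$\{y\in\partial G\cap K_\delta:I(y)=I(x)\}.$$
For $\delta=0$ this follows from the implicit function theorem. For $\delta>0$, some $x_j$ exceeds $\delta$. Lowering it slightly and raising the other coordinates moves $x$ along $\partial G$ into the interior of $K_\delta$, where the same theorem applies.

Put $r=t\psi_n$. The piece contains at least $c\psi_n^{-\sigma(x)}$ points at mutual distances greater than $2C_0r$, and these form an $r$-family. If the neighbourhood is small enough, (11) gives $\omega(y,r)\ge n^{-t^mv(x)-\varepsilon/3}$ at each of them. Summing proves (ii). □

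PROOF OF THEOREM 3. Lemma 6 and the second assertion of Lemma 2 show that $D_\delta/\psi_n\to c_\delta(G)$ in probability. The lower bound follows from Theorem 2(i). The matching upper bound follows from (9), Lemma 5 and the moment bound of Lemma 4. □

It remains to maximize $c_\delta(G)$. For $k\ge1$, put
$$q_k=\pi^{-k/2}\int_{z_1+\dots+z_k\ge0}e^{-|z_+|^2}\,dz.$$

**LEMMA 7.** (i) *With $k=m-|I|$, we have $V(\nu,I)\ge2^{k-m}q_k\kappa$. The bound is approached when $\nu_i=1$ for $i\notin I$ and $\nu_i\downarrow0$ for $i\in I$. In particular, $V(\mathbf 1,\emptyset)=q_m\kappa$.*

(ii) *The sequence $(q_k)_{k\ge2}$ is increasing, $q_7>2$, and*
$$\begin{aligned}
q_2&=\tfrac14+\tfrac1\pi\approx0.5683,\\
q_3&=\tfrac18+\tfrac{15}{8\pi}\approx0.7218,\\
q_4&=\tfrac1{16}+\tfrac9{4\pi}+\tfrac{11}{6\pi^2}\approx0.9645,\\
q_5&=\tfrac1{32}+\tfrac{35}{16\pi}+\tfrac{1135}{192\pi^2}\approx1.3265,\\
q_6&=\tfrac1{64}+\tfrac{15}{8\pi}+\tfrac{355}{32\pi^2}+\tfrac{19}{5\pi^3}\approx1.8590.
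\end{aligned}$$

PROOF. (i) Let $\mathcal C$ be the cone $\{z:\nu\cdot z\ge0,\ z_i\ge0\text{ for }i\in I\}$. By homogeneity and the identity $\kappa\,\Gamma(1+m/2)=\pi^{m/2}$,
$$V(\nu,I)/\kappa=\pi^{-m/2}\int_{\mathcal C}e^{-|z_+|^2}dz.$$
As $\nu_i\downarrow0$ for $i\in I$, the cone shrinks and the right side decreases to $2^{-|I|}Q(\nu)$. Here $Q$ is the same expression in the remaining $k$ coordinates, with no sign constraints.

Split that integral according to the set $A$ of positive coordinates. The negative coordinates range over a simplex, and integrating them out gives
$$Q(\nu)=\pi^{-k/2}\sum_{A\ne\emptyset}\frac1{(k-|A|)!\prod_{j\notin A}\nu_j}\int_{\mathbb R_+^A}\Big(\sum_{i\in A}\nu_iz_i\Big)^{k-|A|}e^{-|z|^2}dz.\tag{12}$$
This is a symmetric Laurent polynomial in $\nu$, homogeneous of degree zero, with nonnegative coefficients. By the arithmetic–geometric mean inequality, the average of each monomial over permutations of the variables is at least 1. Thus $Q(\nu)\ge Q(\mathbf 1)=q_k$.

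(ii) Let $Y,Y_1,Y_2,\dots$ be independent with density $2\pi^{-1/2}e^{-y^2}$ on $(0,\infty)$. By (12),
$$q_k=\sum_{j=1}^k\binom kj\frac{2^{-j}\pi^{-(k-j)/2}}{(k-j)!}\,E(Y_1+\dots+Y_j)^{k-j}.$$
The first five moments of $Y$ are $\pi^{-1/2}$, $\frac12$, $\pi^{-1/2}$, $\frac34$ and $2\pi^{-1/2}$. They give the listed values.

Now let $k\ge5$. In the integral for $q_{k+1}$, write the variable as $(z-t\mathbf 1/k,\,t)$, where $z\in\mathbb R^k$, $\sum z_i\ge0$ and $t\in\mathbb R$. We have
$$|(z-t\mathbf 1/k)_+|^2\le|z_+|^2-\frac{2t}k\sum_i(z_i)_++\frac{t^2}k.$$
Let $\theta$ be the mean of $(2/k)\sum_i(z_i)_+$ under the density proportional to $e^{-|z_+|^2}$ on the half-space. Jensen's inequality gives
$$\frac{q_{k+1}}{q_k}\ge\pi^{-1/2}\int_{\mathbb R}e^{\theta t-t_+^2-t^2/5}dt=\frac{aEe^{-a\theta Y}+bEe^{b\theta Y}}2,$$
where $a=\sqrt5$ and $b=\sqrt{5/6}$.

Put $u=\theta EY$. Apply Jensen's inequality again, and then the arithmetic–geometric mean inequality with weights $b/(a+b)$ and $a/(a+b)$:
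$$\frac{q_{k+1}}{q_k}\ge\frac{ae^{-au}+be^{bu}}2\ge\frac{a+b}2\Big(\frac ba\Big)^{(a-b)/(a+b)}>1.08.$$
This proves monotonicity and gives $q_7>1.08\,q_6>2$. □

PROOF OF THEOREM 1. Since $(k-1)2^{-k}\le1/4$ for $k\ge2$, Lemma 7 shows that every smooth $G$ satisfies
$$c_0(G)^m\le\max_{2\le k\le m}\frac{(k-1)2^{m-k}}{m\kappa q_k}=\frac{2^{m-2}}{m\kappa q_2}=\gamma_1^m.$$
Part (ii) follows from Lemma 4 and Theorem 3 with $\gamma=\gamma_1$.

For part (i), take the linear set (2) with $l_1=l_2=l^2$ and $l_i=l$ for $i\ge3$. Its normal is proportional to $(1,1,l,\dots,l)$, and its volume tends to 1 as $l\to0$. Applying Lemma 7(i) at boundary points with $I(x)=\{3,\dots,m\}$ shows that $c_0(G)\to\gamma_1$.

Let $0<u<t<\gamma_1$, and fix $l$ so that $c_0(G)>t$. Lemma 6(ii) provides $t\psi_n$-families whose weights tend to infinity. By Lemma 2,
$$P_G\{d(\hat G_n,G)\ge(t-u)\psi_n\}\ge(1-o(1))\,\alpha_n(u)^2.$$
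The left side tends to zero by assumption, so $\alpha_n(u)\to0$. The maximal risk is at least $w(u)(1-\alpha_n(u))$. Letting $n\to\infty$ and then $u\uparrow\gamma_1$ completes the proof. □

## 6. Extension to the error away from the faces

For $m\ge3$, the holes used in the last proof lie where the boundary meets the lower faces of the cube. We now ask whether the conflict remains when those faces are excluded, that is, when $\delta>0$. Put
$$\tau_n=\Big(\frac{\log n}n\Big)^{\beta/(\beta+s)},$$
the usual Hausdorff rate for boundaries of smoothness $\beta$ [Korostelev and Tsybakov (1993)].

**THEOREM 4.** *Let $\gamma\ge\gamma_0$.*

(i) *There is an estimator of level $\gamma$ with $d_\delta(\hat G_n,G)=o_P(\psi_n)$ for all smooth $G$ and all $\delta>0$ if and only if $q_m(\gamma/\gamma_0)^m\ge1$.*

(ii) *Fix $\beta>1$ and $p\ge1$. There is an estimator of level $\gamma$ with*
$$\sup_{G\in\Sigma(\beta,L)}E_G\,d_\delta(\hat G_n,G)^p=O(\tau_n^p)\quad\text{for all }L\text{ and all }\delta>0\tag{13}$$
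*if and only if*
$$q_m\Big(\frac\gamma{\gamma_0}\Big)^m\ge1+p\,\frac{\beta-1}{\beta+s}.\tag{14}$$

For efficient estimators ($\gamma=\gamma_0$) and mean error ($p=1$), Lemma 7 gives the following picture.

| Dimension $m$ | Error $o_P(\psi_n)$ as in (i) | Rate $\tau_n$ as in (13) |
|---|---|---|
| $2,3,4$ | impossible | for no $\beta>1$ |
| $5$ | possible | exactly for $\beta\le3.42\ldots$ |
| $6$ | possible | exactly for $\beta\le37.5\ldots$ |
| $\ge7$ | possible | for every $\beta>1$ |

The proof needs a pilot with rate $\tau_n$. We use a piecewise polynomial fit to local extremes, in the spirit of Korostelev and Tsybakov (1993) and Jirak, Meister and Reiß (2014).

**LEMMA 8.** *For each $\beta>1$ there is a monotone pilot with the following property. For all $L$, $\delta>0$ and $A>0$ there is $C$ such that*
$$\sup_{G\in\Sigma(\beta,L)}P_G\{\max(a_n,d_\delta(T_n,G))>C\tau_n\}=O(n^{-A}).$$

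PROOF. All polynomials below have degree less than $\beta$. Divide $[0,1]^s$ into equal closed cubes, called blocks, of side $h\asymp\tau_n^{1/\beta}$. Divide each block into $N^s$ equal cubic cells. By equivalence of norms, we can fix $N=N(\beta,s)$ so that the oscillation of a polynomial on a cell is at most half its sup-norm on the block.

Write $X_i=(U_i,Z_i)\in[0,1]^s\times[0,1]$, and use only $i\le n'$. Call a block *high* if each of its cells contains some $U_i$, and all observations over it have $Z_i\ge1/\log n$. On a high block, choose a polynomial $P$ minimizing, to within $h^\beta$,
$$M(P)=\max_{\text{cells}}\Big|\min_{i:\,U_i\in\text{cell}}\{Z_i-P(U_i)\}\Big|.$$
Taking the first such polynomial in a list of those with rational coefficients makes the choice measurable. On the other blocks, put $P=0$. Let $T_n$ be the smallest monotone set containing, for each block, the points $(u,z)\in K$ over it with $z\ge P(u)$.

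We have $nh^{\beta+s}\asymp\log n$. Thus, for $C_1$ large and outside an event of probability $O(n^{-A})$, every cell has an observation with $Z_i\le g_+(U_i)+C_1h^\beta$. Assume that this holds.

On a high block we then have $g>0$. A Taylor polynomial $P_0$ of $g$ satisfies $|P_0-g|\le Ch^\beta$ there. So $M(P_0)\le Ch^\beta$, and consequently $M(P)\le Ch^\beta$. In each cell, the number
$$\min_i\{Z_i-P_0(U_i)\}-\min_i\{Z_i-P(U_i)\}$$
lies between the extreme values of $P-P_0$. Hence $|P-P_0|\le Ch^\beta$ somewhere in every cell. By the choice of $N$, it follows that $|P-g|\le Ch^\beta$ on the whole block.

On any other block, some observation has $g(U_i)\le Z_i<1/\log n$, so $g\le\delta$ throughout the block. On every block, therefore,
$$P\le g_++Ch^\beta,\qquad\max(P,\delta)\ge g-Ch^\beta.$$
The first inequality gives $a_n\le Ch^\beta$. Every point of $T_n\cap K_\delta$ lies above some point $(u,\max(P(u),\delta))$, which by the second inequality is within $Ch^\beta$ of $G$. □

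PROOF OF THEOREM 4. Since $d_\delta$ is nonincreasing in $\delta$, we need only consider small $\delta$. The condition $\varphi(0)\le-1/L$ then ensures that $\delta\mathbf 1\notin G$ throughout $\Sigma(\beta,L)$. It also keeps $\operatorname{mes}G$ bounded away from 1 on that class.

For $\delta>0$, we have $I(x)=\emptyset$ on $\partial G\cap K_\delta$. By Lemma 7(i),
$$J_\delta(t)\ge\frac sm\Big\{\frac{q_m(t/\gamma_0)^m}{\operatorname{mes}G}-1\Big\}.\tag{15}$$
Equality holds for the linear sets $G^l=\{x\in K:\sum_ix_i\ge l\}$ when $\delta<l/m$, and $\operatorname{mes}G^l\to1$ as $l\to0$. The supremum of $c_\delta(G)$ over smooth $G$ and $\delta>0$ is thus $\gamma_0q_m^{-1/m}$. Part (i) now follows from Theorem 3.

For (ii), put
$$b=\frac sm\,p\,\frac{\beta-1}{\beta+s},\qquad\text{so that}\qquad\tau_n^p=\psi_n^p\Big(\frac{\log n}n\Big)^b.$$

Suppose that (14) fails. Choose $l$ and $\varepsilon$ so small that $J_\delta(\gamma+2\varepsilon)_++\varepsilon<b$ for $G=G^l$ and $0<\delta<l/m$. Apply Lemma 6(ii) with $t=\gamma+2\varepsilon$, and Lemma 2 with $u=\gamma+\varepsilon$. Every estimator of level $\gamma$ then satisfies
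$$E_G\,d_\delta(\hat G_n,G)^p\ge c\,\psi_n^p\,n^{-J_\delta(\gamma+2\varepsilon)_+-\varepsilon}.$$
So (13) fails by a power of $n$ at this single linear set.

Suppose that (14) holds. Use the estimator (8) with the pilot of Lemma 8. By (15) and the bound on $\operatorname{mes}G$, there is $\varepsilon>0$ such that $J_\delta(\gamma)\ge b+2\varepsilon$ throughout $\Sigma(\beta,L)$. Lemma 6(i) gives
$$P_G\{D_\delta>\gamma\psi_n\}\le n^{-b-\varepsilon}.$$
Hölder's inequality, with a sufficiently high moment from Lemma 1, yields
$$E_G(D_\delta-\gamma\psi_n)_+^p=O(\psi_n^pn^{-b})=O(\tau_n^p)$$
uniformly on the class. By Lemma 8 and $\tau_n=o(\varepsilon_n\psi_n)$, the other two terms in (9) also have $p$th moments $O(\tau_n^p)$. This proves (13). □

**REMARK 2.** The proof that (14) is necessary uses only $\liminf_n\alpha_n(\gamma+\varepsilon)>0$. By Markov's inequality, this holds as soon as (1) holds for one strictly increasing loss function. The restriction (14) therefore also applies to estimators that are required to be efficient only for the mean, or only for the mean squared, Hausdorff error.
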